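\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dn}{\mathsf{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Parametric level statistics beyond Gaussian perturbations:\\
Exact solution and thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint level correlations of $H_0$ and $H_0+V$ are computed exactly, to all
orders, for $H_0$ in a non-Gaussian unitary ensemble with finite moments and
$V$ an arbitrary fixed Hermitian matrix. In each of the three Dyson classes we
prove that the two local spectra converge jointly in law under two
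assumptions. The unperturbed levels and their centred Stieltjes transform must
converge, with infinitely many limiting levels and no loss of mass. The trace,
Hilbert--Schmidt norm and extreme eigenvalues of the reactance matrix of $V$
must converge. The rank of $V$ is unrestricted. For unitary symmetry, when the
two-point kernel converges and certain growth and sign conditions hold, the
limit is determinantal and is given by an explicit connection relation.
\end{abstract}

Parametric level statistics describes how the spectrum of a complex
Hamiltonian is correlated with the spectrum of the same Hamiltonian after a
perturbation. Simons and Altshuler \cite{SA} predicted that these correlations
are universal on the scale of the level spacing, and Hackenbroich and
Weidenm\"uller \cite{HW} argued that they are the same in Gaussian and
non-Gaussian ensembles. In an experiment the perturbation is a definite
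operator, such as a gate potential or an impurity. It may be extended, local,
or anything in between. Work on the problem has followed two lines.

(i) The perturbation may be replaced by a Gaussian random matrix. For unitary
symmetry and any confinement, Kanzieper \cite{K} expressed the parametric
density--density correlator exactly through the two-point kernel of the
unperturbed ensemble, and deduced a connection relation in the thermodynamic
limit; see also \cite{CKW}. A Gaussian perturbation generates Dyson Brownian
motion, whose microscopic limits are now well developed \cite{KO,AL,HXX}. In
particular, Assiotis and Li \cite{AL} prove convergence at $\beta=2$ under
essentially optimal conditions on the initial levels, and at $\beta\ge1$ for
regular initial data.

(ii) The perturbation may be kept fixed. Rank one was solved by Aleiner and
Matveev \cite{AM}, and bounded rank is understood rigorously at the soft edge
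of the Gaussian ensembles \cite{BV}. The work closest to ours is that of
Smolyarenko, Marchetti and Simons \cite{SMS,SS}. They found the determinantal
form of the bulk correlations for unitary symmetry and showed that the
relevant parameters are the eigenvalues of a reactance matrix. Their
derivation replaces the diagonal elements of the perturbation, in the
eigenbasis of $H_0$, by independent variables, and the error is not estimated.
We know of no proof of the joint limit for fixed perturbations of unbounded
rank.

Here we remove the Gaussian assumption from both parts of \cite{K}. There are
three results. (i) We give an exact finite-$N$ formula at $\beta=2$, for every
perturbation and all orders. (ii) We prove a limit theorem at $\beta=1,2,4$ for
perturbations of any rank, under a convergence hypothesis on the unperturbed
spectrum and one on the reactance matrix. It applies in the bulk and at the
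soft edge. (iii) We establish the connection relation at $\beta=2$, under
hypotheses on the kernel that admit soft as well as strong confinement. The
main new tool is a bound on a determinant over the Haar measure which is
uniform in the dimension and in the rank (Lemma~\ref{key}).

\medskip
We begin with the exact solution. Let the $N\times N$ complex Hermitian matrix
$H_0$ have density proportional to $\exp\{-\Tr v(H_0)\}$, where $w=e^{-v}$ has
finite moments. Let $p_n$ be the orthonormal polynomials of $w$, and put
\[
k_N(z,z')=\sum_{n<N}p_n(z)p_n(z'),\qquad \K(x,z)=w(x)k_N(x,z).
\]
Write $\lambda_a$ for the levels of $H_0$ and $\mu_a$ for those of $H_0+V$. Let
$R_{p,n}(x;y)$ be the correlation measure of $p$ distinct levels $\lambda$ and
$n$ distinct levels $\mu$.

Throughout, $U$ is Haar distributed. Put $B=UVU^*$ and $\xi_a=B_{aa}$, and let
$B'$ be $B$ without its first $n$ rows and columns. Define the polynomial
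\begin{equation}\label{PsiB}
\Psi_B(\zeta_1,\dots,\zeta_n)=\sum_\varrho(-1)^{|\varrho|}
\frac{S_\varrho(B')\,S_{\varrho'}(\zeta)}{(N-n)_\varrho},\qquad
(m)_\varrho=\prod_{(i,j)\in\varrho}(m+j-i).
\end{equation}
Here $S_\varrho$ is a Schur polynomial, $\varrho'$ is the conjugate partition,
and $\varrho$ has at most $N-n$ rows and $n$ columns.

\begin{theorem}\label{exact}
For every Hermitian $V$ and all $p,n\le N$,
\begin{equation}\label{main}
R_{p,n}(x;y)=\E_U\left[\Psi_B(\partial_{y})\det
\begin{pmatrix}
\K(x_i,x_j)&\K(x_i,y_j)\\
\K(u_i,x_j)-\delta(u_i-x_j)&\K(u_i,y_j)
\end{pmatrix}\right]_{u_i=y_i-\xi_i},
\end{equation}
where the derivatives act before the substitution.
\end{theorem}

One special case will be needed. Suppose that $V$ is random, unitarily
invariant and independent of $H_0$, and that its diagonal entries are
independent with a density $f$. Suppose that
$\int e^{\zeta u}f(u)\,du=1/\Psi(\zeta)$ for small $\zeta$. Then $\Psi_B$ may be
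replaced by $\prod_i\Psi(\zeta_i)$, so the two spectra form a determinantal
process with the matrix kernel
\begin{equation}\label{ker}
\begin{pmatrix}
\K(x,x')&\Psi(\partial_{y'})\K(x,y')\\[3pt]
\int f(y-u)\K(u,x')\,du-f(y-x')&\ \int f(y-u)\Psi(\partial_{y'})\K(u,y')\,du
\end{pmatrix}.
\end{equation}
This case appears in \cite{SS}. The choice $\Psi(\zeta)=e^{-\phi^2\zeta^2/4}$,
with $p=n=1$, gives the exact solution of \cite[Eq.~(4)]{K}.

\medskip
For the thermodynamic limit let $\beta=1$, $2$ or $4$. Let $H_0$ be any random
real, complex or quaternion self-adjoint matrix whose law is invariant under
conjugation, and let $V$ be a deterministic matrix of the same class. Both
depend on $N$. At $\beta=4$, spectra, traces and determinants count each Kramers
pair once. We work in local units: the affine rescaling around the energy of
interest has already been made. Point configurations carry the vague topology.
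The hypotheses involve a sequence of real constants $h_N$, which may diverge.

\begin{itemize}
\item[(S)] Put $s_N(z)=\sum_a(z-\lambda_a)^{-1}-h_N$. The pair
$(\sum_a\delta_{\lambda_a},s_N(i))$ converges in law to a pair $(\Lambda,s)$.
Almost surely $\Lambda$ is infinite and
$\im s=-\sum_{\lambda\in\Lambda}(1+\lambda^2)^{-1}$.
\item[(P)] The reactance matrix $T_N=V(N-h_NV)^{-1}$ exists, and
$\|T_N\|_*=|\Tr T_N|+(\Tr T_N^2)^{1/2}$ is bounded by a constant $L$.
\end{itemize}

Condition (P) makes the entries of $M_N=NUT_NU^*$ of order one in local units.
We say that $V$ \emph{has parameters} $(\gamma,\sigma,t)$ if two further
conditions hold. First, for each $j$, the $j$th largest positive and the $j$th
most negative eigenvalue of $T_N$ (zero if there is none) converge, with
nonzero limits $t_1,t_2,\dots$. Second,
\[
\Tr T_N\to\gamma,\qquad \Tr T_N^2\to\sigma^2+\sum_jt_j^2 .
\]
Every sequence obeying (P) has parameters along a subsequence.

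To describe the limit, let $M$ be a self-adjoint array and $q$ a finitely
supported complex sequence. Put $q_I=\prod_{a\in I}q_a$ and
\[
\D(q;M)=\sum_I(-1)^{|I|}q_I\det (M_{ab})_{a,b\in I}.
\]
For $\beta=1,2$ this is $\det(1-\diag(q)M)$. For $\beta=4$ its square is that
determinant in the complex representation. Identify $q$ with the point
$(\sum_aq_a,q)$ of the space $\mathfrak h=\C\oplus\ell^2$, normed by
$\|(\tau,q)\|_*=|\tau|+\|q\|_2$. Such points are dense, because $m$ entries
equal to $\tau/m$ approximate $(\tau,0)$. For the arrays below,
Lemma~\ref{ext} extends $\D(\cdot\,;M)$ to $\mathfrak h$ by continuity in mean
square. Finally, enumerate $\Lambda=\{\lambda_a\}$ and put
\begin{gather*}
X(z)=\Big(s+\sum_a\Big[\frac1{z-\lambda_a}-\frac1{i-\lambda_a}\Big],\
\Big(\frac1{z-\lambda_a}\Big)_{a\ge1}\Big)\in\mathfrak h,\\
P(z)=e^{(z-i)s}\prod_a\frac{z-\lambda_a}{i-\lambda_a}\,e^{-(z-i)/(i-\lambda_a)}.
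\end{gather*}

\begin{theorem}\label{limit}
Let $\beta\in\{1,2,4\}$. Assume {\rm(S)}, and let $V^{(1)},\dots,V^{(m)}$ obey
{\rm(P)}. Suppose that the finite corners of the matrices $NUT_N^{(l)}U^*$
converge jointly in law to those of arrays $M^{(l)}$. Then the spectra of
$H_0,H_0+V^{(1)},\dots,H_0+V^{(m)}$ converge jointly in law. The limit consists
of $\Lambda$ and the zero sets of the functions
\begin{equation}\label{Q}
Q^{(l)}(z)=P(z)\,\D(X(z);M^{(l)}),
\end{equation}
with the arrays independent of $(\Lambda,s)$. Each $Q^{(l)}$ has an entire
version, which almost surely does not vanish identically.

If $m=1$ and $V$ has parameters $(\gamma,\sigma,t)$, the corners do converge,
and
\begin{equation}\label{OV}
M=\gamma+\sigma G+\sum_jt_j(g_jg_j^*-1).
\end{equation}
Here the $g_j$ are independent columns of independent standard Gaussian
entries over the relevant field, with $\E|g_{aj}|^2=1$. The array $G$ is
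independent of them, centred and Gaussian, with the covariance of
$g_1g_1^*-1$.
\end{theorem}

The perturbations need not commute, and under (P) the corners always converge
along subsequences. The arrays \eqref{OV} are those of Olshanski and Vershik
\cite{OV}. The description of local spectra by limiting Stieltjes transforms
and random entire functions goes back to \cite{AW,CNN}.

For unitary ensembles, with weights $w_N$ in local units and normalised as
convenient, (S) follows from the convergence of the two-point kernel. Put
\[
\omega_N(x)=e^{2h_Nx}w_N(x),\qquad \kappa_N(z,z')=e^{-h_N(z+z')}k_N(z,z').
\]
\begin{itemize}
\item[(K)] $\omega_N\to\omega$ in $L^1_{\rm loc}$ and $\kappa_N\to\kappa$
locally uniformly on $\C^2$. Moreover
$\int\kappa(x,x)\omega(x)\,dx=\infty$, and
$\kappa(z,\bar z)\le C_\varepsilon e^{\varepsilon|z|^2}$ for every
$\varepsilon>0$.
\end{itemize}

\begin{theorem}\label{conn}
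Let $\beta=2$ and assume {\rm(K)}.

{\rm(a)} Condition {\rm(S)} holds, and the law of $(\Lambda,s)$ depends only on
$(\kappa,\omega)$.

{\rm(b)} Suppose that $\omega_N(x)\le|x|^C$ for $|x|\ge C$. Let
$(\gamma,\sigma,t)$ satisfy $\sigma^2+\sum t_j^2>0$, and $1+h_Nt_j>0$ for each
$j$ and all large $N$. Then the limit given by \eqref{Q} and \eqref{OV} is
determinantal. Its kernel is \eqref{ker} with $\K(x,z)=\omega(x)\kappa(x,z)$,
with $f$ the density of $M_{11}$, and with
\begin{equation}\label{Psi}
\Psi(\zeta)=e^{-\gamma\zeta-\sigma^2\zeta^2/2}\prod_j(1-t_j\zeta)e^{t_j\zeta}.
\end{equation}

{\rm(c)} Suppose that $h_N$ is bounded and $\omega_N(x)\le e^{C|x|}$ for
$|x|\ge C$. If $V$ has parameters $(\gamma,\sigma,t)$, then every $R_{p,n}$
converges vaguely to the correlation measure of the limit.
\end{theorem}

Equations \eqref{ker} and \eqref{Psi} form the connection relation. That of
\cite{K} is the case with no $t_j$. Indeed, if $h_N\to h$, the Gaussian
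perturbation of strength $\phi$ used there has $\sigma^2=\phi^2/2$ and
$\gamma=h\phi^2/2$.

\medskip
We now illustrate the hypotheses. Consider first the ensembles
$\exp\{-\frac{\beta N}2\Tr W\}$ with $\beta=1,2,4$, where $W$ is analytic,
one-cut and regular in the sense of \cite[(A1)--(A4)]{BMP}. Let $\rho$ be the
equilibrium density. Theorem~1.1 of \cite{BMP} gives, before rescaling,
\[
\E\Big|\sum_a\frac1{z-\lambda_a}-N\int\frac{\rho(x)\,dx}{z-x}\Big|
\le\frac C{\im z}
\]
for $\re z$ in the support and small $\im z>0$. Rescale by a factor $\nu_N$
around $E$, and take $h_N=NW'(E)/2\nu_N$. In the bulk $\nu_N=N\rho(E)$. At the
right edge, where $\rho(x)\sim\frac c\pi\sqrt{E-x}$, take $\nu_N=(cN)^{2/3}$.
The bound becomes
\[
\limsup_N\E|s_N(iy)-m(y)|\le C/y,
\]
with $m(y)=-i\pi$ in the bulk and $m(y)=-\sqrt{iy}$ at the edge. Suppose that
the unperturbed levels converge to the sine or Airy process of their class,
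which is the content of the usual universality theorems \cite{LSY,BEY}. By
Lemma~\ref{crit} below, (S) then holds, with the same $(\Lambda,s)$ as for the
Gaussian ensemble. So in all three classes the parametric statistics are those
of the Gaussian ensemble with the same $(\gamma,\sigma,t)$.

For $\beta=2$, the following models satisfy (K) and the growth condition of
Theorem~\ref{conn}(b).

(i) \emph{Soft confinement.} Let $w=e^{-v}$ be fixed and bounded, with
$\int v(x)(1+x^2)^{-1}dx<\infty$, and take $h_N=0$. By Krein's criterion the
moment problem is indeterminate. By M.~Riesz's theorem, $k_N$ then converges
locally uniformly and $\kappa(z,\bar z)\le C_\varepsilon e^{\varepsilon|z|}$
\cite{A}. This includes $v=|x|^\alpha$ with $0<\alpha<1$, and log-squared
confinement.

(ii) \emph{Bulk and origin.} Let $w_N=|x|^{2\alpha}e^{-\pi^2x^2/2N}$ with
$\alpha>-1/2$, and take $h_N=0$. The Mehler--Heine asymptotics \cite{Sz} give
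the Bessel kernel, which is the sine kernel at $\alpha=0$.

(iii) \emph{Soft edge.} For the Gaussian weight, $h_N=N^{1/3}$ and
$\omega_N=\exp(-x^2/2N^{1/3})$. The Plancherel--Rotach asymptotics \cite{Sz}
give the Airy kernel.

The sign condition is empty in (i) and (ii), and reads $t_j>0$ in (iii). By
Theorem~\ref{conn}(a), the resulting formulas hold for every ensemble that
obeys (K) with the same $(\kappa,\omega)$. For instance, the sine kernel gives
the connected correlator
\[
R^{(c)}(x,y)=\int_{|k|<\pi}\frac{dk}{2\pi}\int_{|k'|>\pi}\frac{dk'}{2\pi}\,
e^{i(k-k')(y-x)}\frac{\Psi(ik)}{\Psi(ik')},
\]
with the $k'$ integral taken in the $L^2$ sense. This is the form predicted in
\cite{SA,SMS,SS}.

\medskip
We turn to the derivations, starting at finite $N$.

\begin{proof}[Proof of Theorem~\ref{exact}]
Let $\Delta$ be the Vandermonde determinant. For $A$ with spectrum $\lambda$,
the Harish-Chandra--Itzykson--Zuber integral \cite{IZ} is
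\[
\Phi_\zeta(A)=\E_Ue^{\Tr(\diag(\zeta)UAU^*)}
=\sum_\varrho\frac{S_\varrho(\zeta)S_\varrho(\lambda)}{(N)_\varrho}
=c_N\frac{\det[e^{\zeta_a\lambda_b}]}{\Delta(\zeta)\Delta(\lambda)}.
\]
Given $\lambda$, the levels $\mu$ are distributed as those of
$\diag(\lambda)+B$. For symmetric $F$ one has the known identity \cite{DRW,SS}
\begin{equation}\label{DRW}
\E_UF(\mu)=\E_U\big[F(\lambda+\xi)\Delta(\lambda+\xi)\big]/\Delta(\lambda).
\end{equation}
Indeed, for $F=\Phi_\zeta$ both sides equal $\Phi_\zeta(A)\Phi_\zeta(V)$.
Comparing Schur coefficients gives \eqref{DRW} for symmetric polynomials. This
suffices, since both sides are measures of compact support.

Let $F$ be the sum of a test function over ordered $n$-tuples of distinct
indices, and consider the tuple $(1,\dots,n)$. Put $u_i=\lambda_i$ and
$y_i=u_i+\xi_i$ for $i\le n$, and let $\lambda'$ be the remaining levels.
Condition on $\xi_1,\dots,\xi_n$ and on the spectrum of $B'$. The matrix $B'$ is
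still unitarily invariant, so the average of $\Delta(\lambda+\xi)$ over its
diagonal is
\[
\sum_\varrho\frac{S_\varrho(B')}{(N-n)_\varrho}\,
S_\varrho(\partial_{\lambda'})\,\Delta(y,\lambda').
\]
Each power sum in all $N$ derivatives annihilates $\Delta$, because the result
is antisymmetric and of lower degree. Hence each power sum in
$\partial_{\lambda'}$ may be replaced by minus the same power sum in
$\partial_y$. This turns $S_\varrho(\partial_{\lambda'})$ into
$(-1)^{|\varrho|}S_{\varrho'}(\partial_y)$, so the average equals
$\Psi_B(\partial_y)\Delta(y,\lambda')$. If the diagonal entries are
independent, the average is instead
$\prod_b\Psi(\partial_{\lambda'_b})^{-1}\Delta$. The same replacement turns it
into $\prod_i\Psi(\partial_{y_i})\Delta$, as in \cite{SS}.

It remains to average over $\lambda$. Write $\Delta$ as a multiple of
$\det[p_{j-1}(\lambda_a)]$. Laplace expansion, orthonormality and the
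Cauchy--Binet formula give
\begin{equation}\label{GM}
\E\sum_{a_1,\dots,a_n\ \mathrm{distinct}}\prod_i\delta(u_i-\lambda_{a_i})\,
\frac{\Delta(y,\lambda')}{\Delta(u,\lambda')}=\det[\K(u_i,y_j)].
\end{equation}
Now insert the factor $\prod_a(1+\varepsilon\eta(\lambda_a))$, with $\eta$
bounded and $\varepsilon$ small. This replaces $w$ by $w(1+\varepsilon\eta)$.
Using the Gram matrix of the $p_j$ for the new weight, we see that the
partition function is multiplied by $\det(1+\varepsilon\K\eta)$, and that $\K$
becomes
\[
(1+\varepsilon\eta)(1+\varepsilon\K\eta)^{-1}\K
=\K-\varepsilon(\K-1)\eta(1+\varepsilon\K\eta)^{-1}\K .
\]
The right side is a Schur complement. Its $n\times n$ determinant, multiplied
by $\det(1+\varepsilon\K\eta)$, therefore has the Fredholm expansion
$\sum_p\frac{\varepsilon^p}{p!}\int\prod_i\eta(x_i)\det(\cdots)\,dx$, where
$\det(\cdots)$ is the determinant in \eqref{main}. Comparing the coefficients
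of $\varepsilon^p$ proves \eqref{main} and \eqref{ker}.
\end{proof}

The limit theorem rests on the next estimate.

\begin{lemma}\label{key}
Let $\beta\in\{1,2,4\}$, let $T$ be self-adjoint and let $q\in\C^N$. The part
of $\D(q;NUTU^*)$ of degree $k$ in $q$ has $L^2$ norm at most
$(400\|q\|_*\|T\|_*)^k$.
\end{lemma}

\begin{proof}
We may assume that $1\le k\le N$, that $T=\diag(t)$, and that
$\|q\|_*=\|t\|_*=1$. For index sets of equal size put
$\Gamma_{IJ}=\det(U_{IJ}U_{IJ}^*)$. We use the Cauchy--Binet formula in the form
\[
\det\sum_jt_ju_ju_j^*=\sum_{|J|=k}t_J\det\sum_{j\in J}u_ju_j^*,
\]
for columns $u_j$ of length $k$. It also holds over the quaternions, since the
left side is homogeneous of degree $k$ and affine in each $t_j$. The quantity
to be bounded is thus
\[
N^k\langle q^{[k]},\Gamma t^{[k]}\rangle,\qquad q^{[k]}=(q_I)_{|I|=k},
\]
with the bilinear pairing. On functions of subsets define
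$(\dn F)(I)=\sum_{a\notin I}F(I\cup a)$.

\emph{Step 1: $\Gamma$ commutes with $\dn$ and $\dn^*$.} Let $|J|=k$ and
$|I|=k-1$, and keep only the columns of $U$ in $J$. Then $\Gamma_{I\cup a,J}$ is
the Gram determinant of the rows in $I$, times the squared modulus of the
component of row $a$ along a unit normal to those rows. These squared moduli
sum to one, because the columns are orthonormal. Applying Cauchy--Binet to the
Gram determinant gives
\[
\sum_{a\notin I}\Gamma_{I\cup a,J}=\sum_{b\in J}\Gamma_{I,J\setminus b},
\]
that is, $\dn\Gamma=\Gamma\dn$. Replacing $U$ by $U^*$ transposes $\Gamma$,
which gives the claim for $\dn^*$.

Let $\mathcal H_j$ be the kernel of $\dn$ on functions of $j$-sets, for
$2j\le N$. We use the classical decomposition of functions on $k$-sets
\cite{Sr}. The space $\mathcal H_j$ is an absolutely irreducible representation
of the symmetric group, of dimension
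\[
n_j=\tbinom Nj-\tbinom N{j-1}\ge\tbinom Nj/(j+1).
\]
The maps $\binom{N-2j}{k-j}^{-1/2}(\dn^*)^{k-j}/(k-j)!$, for
$j\le\min(k,N-k)$, are isometries on $\mathcal H_j$. Their images are orthogonal
and span the functions of $k$-sets. By Step 1,
\begin{equation}\label{dec}
\langle q^{[k]},\Gamma t^{[k]}\rangle=\sum_{j\le\min(k,N-k)}
\binom{N-2j}{k-j}^{-1}\langle q_{k,j},\Gamma t_{k,j}\rangle ,
\end{equation}
where $q_{k,j}$ is the orthogonal projection of $\dn^{k-j}q^{[k]}/(k-j)!$ onto
$\mathcal H_j$.

\emph{Step 2: the size of $q_{k,j}$.} Before projection, its value at $I$ is
$q_I\,e_{k-j}(q_a:a\notin I)$, where $e_m$ is the elementary symmetric
polynomial. We have $|\sum_{a\notin I}q_a|\le\sqrt k$, and
\begin{equation}\label{elem}
|1+z|\le\exp(\re z+|z|^2/2).
\end{equation}
So $|\prod_{a\notin I}(1+\zeta q_a)|\le e^{3k/2}$ on the circle
$|\zeta|=\sqrt k$. Cauchy's estimate gives
$|e_{k-j}|\le e^{3k/2}k^{-(k-j)/2}$. Also
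$\sum_{|I|=j}|q_I|^2\le1/j!\le e^kk^{-j}$. Therefore
$\|q_{k,j}\|_2\le e^{2k}k^{-k/2}$, and the same holds for $t$.

\emph{Step 3: the Haar average.} The law of $\Gamma$ is invariant under
independent permutations of the rows and columns of $U$. For
$F,F'\in\mathcal H_j$, Schur orthogonality gives
\[
\E|\langle F,\Gamma F'\rangle|^2
=\frac{\|F\|_2^2\|F'\|_2^2}{n_j^2}\,
\E\big\|\Gamma|_{\mathcal H_j}\big\|_{\rm HS}^2 .
\]
Since $\E\Gamma_{IJ}=\binom Nj^{-1}$ for $j$-sets, the last expectation is at
most $\E\Gamma_{IJ}^2/(\E\Gamma_{IJ})^2$.

Let $Z$ be an $N\times j$ Gaussian matrix, and $Z_I$ its rows in $I$. By polar
decomposition, $\det(Z_I^*Z_I)$ is distributed as $\Gamma_{IJ}$ times the
independent factor $\det(Z^*Z)$. The ratio $\E Y^2/(\E Y)^2$ is at least one and
is multiplicative over independent factors. By Gram--Schmidt,
$\det(Z_I^*Z_I)$ is a multiple of a product of independent $\chi^2$ variables
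with $\beta,2\beta,\dots,j\beta$ degrees of freedom. Hence
\[
\E\Gamma_{IJ}^2/(\E\Gamma_{IJ})^2\le\prod_{l=1}^j\Big(1+\frac2{\beta l}\Big)
\le3^j .
\]

\emph{Step 4: summation.} For $j\le\min(k,N-k)$,
\[
\binom Nj\binom{N-2j}{k-j}
=\binom Nk\binom kj\binom{N-k}j\Big/\binom{N-j}j
\ge\binom Nk\ge\Big(\frac Nk\Big)^k .
\]
The first inequality holds because $\binom{N-j}j/\binom{N-k}j$ is nonincreasing
in $N$ and equals $\binom kj$ at $N=k+j$. Inserting these bounds into
\eqref{dec} shows that the $L^2$ norm is at most
$(k+1)^23^{k/2}e^{4k}\le400^k$.
\end{proof}

Under (P), put $r_0=1/(800L)$. Summing over $k$ gives
\begin{equation}\label{small}
\|\D(q;M_N)-1\|_{L^2}\le\|q\|_*/r_0\qquad\text{if }\|q\|_*\le r_0 .
\end{equation}

\begin{lemma}\label{ext}
Assume {\rm(P)} and let $X\in\mathfrak h$. The maps
$q\mapsto\D(q;M_N)\in L^2$ are bounded and Lipschitz on
$\{q\in\C^N:\|q-X\|_*\le r_0/8\}$, uniformly for large $N$.

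If the corners of $M_N$ converge in law to those of $M$, then $\D(\cdot\,;M)$
extends to a locally Lipschitz map $\mathfrak h\to L^2$ that obeys
\eqref{small}. If moreover $q^{(N)}\in\C^N$ tends to $X$, then
$\D(q^{(N)};M_N)\to\D(X;M)$ in law. This holds jointly for finitely many points
$X$ and for jointly convergent arrays.
\end{lemma}

\begin{proof}
Choose $q^\circ$ supported in $\{1,\dots,r\}$ with
$\|q^\circ-X\|_*\le r_0/8$. Choose $\theta\in(0,1]$ with
$\theta\|q^\circ\|_*\le r_0/2$. Let $N\ge r$ and $\|q'\|_*\le r_0/2$. Since $\D$
is affine in each coordinate, $\zeta\mapsto\D(\zeta q^\circ+q';M_N)$ is a
polynomial of degree at most $r$. By \eqref{small} its $L^2$ norm is at most
$2$ for $|\zeta|\le\theta$. At $\zeta=1$ the norm is therefore at most
$2(r+1)\theta^{-r}$.

So $\D$ is uniformly bounded on the ball of radius $r_0/2$ about $q^\circ$. By
Cauchy's estimate it is uniformly Lipschitz on the ball of radius $r_0/4$. These
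bounds, and \eqref{small}, pass to $M$ by Fatou's lemma, and density gives the
extension. For the last claim, replace both $q^{(N)}$ and $X$ by one finitely
supported $q$ close to $X$. The $L^2$ errors are small, uniformly for large $N$,
and $\D(q;M_N)$ is a polynomial in a fixed corner.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
We may write $H_0=U^*\diag(\lambda^{(N)})U$ with $U$ independent of the levels.
By Skorokhod's representation and bounded convergence, it suffices to treat
deterministic levels that converge as in (S). Label them so that
$\lambda_a^{(N)}\to\lambda_a$ for each $a$.

The vectors $((i-\lambda_a^{(N)})^{-1})_{a\le N}$ converge coordinatewise. Their
squared norms $-\im s_N(i)$ converge to the squared norm of the limit, so they
converge in $\ell^2$. Their pairing with the weakly null unit vectors
$N^{-1/2}(1,\dots,1,0,\dots)$ therefore tends to zero. Since $s_N(i)$ is bounded,
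\begin{equation}\label{hN}
h_N=o(\sqrt N).
\end{equation}
Define $q^{(N)}_a(z)=(z-\lambda_a^{(N)})^{-1}-h_N/N$ for $a\le N$. These entries
sum to $s_N(z)$. By the $\ell^2$ convergence and \eqref{hN},
$q^{(N)}(z)\to X(z)$ in $\mathfrak h$, uniformly on compact subsets of
$\C\setminus\Lambda$. Genus-one products are continuous on $\ell^2$, so also
\[
P_N(z)=e^{-h_N(z-i)}\prod_a\frac{z-\lambda^{(N)}_a}{i-\lambda^{(N)}_a}
\longrightarrow P(z)
\]
locally uniformly.

We drop the index $l$; the convergences below hold jointly in $l$. With
$B=UVU^*$ we have $M_N=B(1-h_NB/N)^{-1}$, and hence
\[
1-(z-\diag\lambda^{(N)})^{-1}B
=\big(1-\diag(q^{(N)}(z))M_N\big)\big(1-h_NB/N\big).
\]
So $Q_N(z)=P_N(z)\D(q^{(N)}(z);M_N)$ is a nonzero constant times
$e^{-h_Nz}\det(z-H_0-V)$. For $\beta=4$ this follows by comparing squares.

By Lemma~\ref{ext}, $\E|Q_N|^2$ is bounded for large $N$ on every circle that
avoids $\Lambda$. Cauchy's formula then makes $Q_N$ tight in the space of entire
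functions. The same lemma identifies the finite-dimensional limits off
$\Lambda$. Thus $Q_N$ converges in law to an entire version of \eqref{Q}. By
Hurwitz's theorem the zeros converge too, provided that $Q\not\equiv0$ almost
surely.

We show that $Q(i)=\D(X(i);M)\ne0$ almost surely. Fix $0<\varepsilon<r_0$.
Choose a real finitely supported $q^\circ$ such that $Y=\re X(i)-q^\circ$ has
norm at most $\varepsilon$. Put $d_a=q_a^\circ-i(1+\lambda_a^2)^{-1}$, and
identify $d\in\ell^1$ with $(\sum d_a,d)$. By (S), $X(i)=Y+d$. Since $\Lambda$ is
infinite, every $d_a$ has negative imaginary part. Only finitely many have
nonzero real part. So there is $\theta>0$ such that $\im(\zeta d_a)<0$ for all
$a$ whenever $\zeta\neq0$ and $|\arg\zeta|<\theta$.

Take real $Y_n\to Y$ supported in $\{1,\dots,n\}$, and let $d^n$ be the
restriction of $d$ to this set. The polynomials
$F_n(\zeta)=\D(Y_n+\zeta d^n;M)$ have no zeros in the sector. Indeed, for
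$q=Y_n+\zeta d^n$, the $n\times n$ matrix $\diag(q)^{-1}-M$ has positive
definite imaginary part. By Lemma~\ref{ext} and Cauchy's formula, a subsequence
of $F_n$ converges almost surely, locally uniformly, to an entire function $F$.
It satisfies $F(0)=\D(Y;M)$ and $F(1)=\D(X(i);M)$. By Hurwitz's theorem,
$F(1)=0$ forces $F\equiv0$. Hence, by \eqref{small},
\[
\mathbb P\{F(1)=0\}\le\E|F(0)-1|^2\le(\varepsilon/r_0)^2 ,
\]
and $\varepsilon$ is arbitrary.

It remains to derive \eqref{OV}. The first $r$ rows of $U$ are distributed as
$(ZZ^*)^{-1/2}Z$, where $Z$ is an $r\times N$ Gaussian matrix with columns
$g_j$, and $ZZ^*/N\to1$. So the $r\times r$ corner of $M_N$ has the same limit
as
\[
\Tr T_N+\sum_jt_j^{(N)}(g_jg_j^*-1),
\]
where $t_j^{(N)}$ are the eigenvalues of $T_N$. Split the sum at
$|t_j^{(N)}|=\varepsilon_N$, with $\varepsilon_N\to0$ slowly. The large terms
converge to the series in \eqref{OV}. The small terms converge to $\sigma G$ by
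Lyapunov's central limit theorem.
\end{proof}

The following criterion for (S) was used in the examples.

\begin{lemma}\label{crit}
Suppose that the levels converge in law to an almost surely infinite
$\Lambda$. Suppose that deterministic numbers $m(y)$ satisfy
\[
\liminf_{y\to\infty}\frac{|\im m(y)|}y=0,\qquad
\lim_{y\to\infty}\limsup_N\E|s_N(iy)-m(y)|=0 .
\]
Then {\rm(S)} holds, and $s$ is the limit in probability, as $y\to\infty$, of
\[
s^{(y)}=m(y)+\sum_{\lambda\in\Lambda}
\big[(i-\lambda)^{-1}-(iy-\lambda)^{-1}\big].
\]
\end{lemma}

\begin{proof}
The sum $\sum_a(\lambda_a^2+y^2)^{-1}=-\im s_N(iy)/y$ decreases in $y$. Hence
\begin{equation}\label{tail}
\lim_{y\to\infty}\limsup_N\E\sum_a(\lambda_a^2+y^2)^{-1}=0 .
\end{equation}
It follows that sums over the levels of continuous functions of size
$O(\lambda^{-2})$ converge jointly with the levels. This applies to $\im s_N(i)$
and to the finite-$N$ analogue $s_N^{(y)}$ of $s^{(y)}$. Now
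$s_N(i)-s_N^{(y)}=s_N(iy)-m(y)$. By Fatou's lemma, $s^{(y)}$ is Cauchy in
probability. Letting $N\to\infty$ and then $y\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conn}]
(a) The levels are determinantal with kernel $\kappa_N$ relative to
$\omega_N\,dx$. They therefore converge to the determinantal process with kernel
$\kappa$ relative to $\omega\,dx$. The number of its points in $[-R,R]$ has a
divergent mean, and a variance no larger than the mean. So it is almost surely
infinite.

Let $\im z>0$ and $\varphi(x)=(z-x)^{-1}$. In $L^2(w_N)$, let $\Pi$ project
onto the polynomials of degree less than $N$, and $\Pi'$ onto those among them
that vanish at $z$. The variance of $s_N(z)$ is
$\|(1-\Pi)\varphi\Pi\|_{\rm HS}^2$. This operator annihilates the range of
$\Pi'$, so it has rank at most one, and the variance is at most $(\im z)^{-2}$.

By Heine's formula, $k_N(z,z')$ is a constant times the mean of
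$\prod_a(z-\lambda_a)(z'-\lambda_a)$ in the ensemble of $N-1$ levels. Thus
$\partial_1\log k_N(z,\bar z)$, with the derivative in the first argument, is the
mean of $\sum\varphi(\lambda_a)$ for $N-1$ levels with weight $|z-x|^2w_N(x)$.
That mean is $\Tr\Pi'\varphi$. Since $\Pi-\Pi'$ has rank one,
\begin{equation}\label{mean}
|\E s_N(z)-\partial_1\log\kappa_N(z,\bar z)|\le1/\im z .
\end{equation}

The $p_n$ have real zeros, so $\kappa_N(z,\bar z)$ is nondecreasing in
$|\im z|$. If $\kappa(iy,-iy)=0$ for some $y>0$, then by Cauchy--Schwarz
$\kappa(iy',\cdot)=0$ for $0\le y'\le y$. This would give $\kappa\equiv0$, which
(K) excludes. We may therefore put $m(y)=\partial_1\log\kappa(iy,-iy)$, and then
$\limsup_N\E|s_N(iy)-m(y)|\le2/y$. Finally,
\[
-2\im m(y)=\frac d{dy}\log\kappa(iy,-iy)\ge0 ,
\]
so the growth bound in (K) forces $\liminf|\im m(y)|/y=0$. Lemma~\ref{crit}
gives (a).

For the other parts we record two estimates. The reproducing property gives
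\begin{equation}\label{rep}
\int|\kappa_N(u,z)|^2\omega_N(u)\,du=\kappa_N(z,\bar z),
\end{equation}
and by Fatou's lemma the inequality $\le$ holds in the limit. Let $I$ be a
bounded set. Apply Cauchy's formula on the circle of radius
$1+2\sup_I|y|+\sqrt{m/\varepsilon}$, and use the growth bound. This gives
\begin{equation}\label{der}
\Big\|\sup_{y\in I}|\partial_y^m\kappa(\cdot,y)|\Big\|_{L^2(\omega)}
\le C_\varepsilon(C_0\varepsilon m)^{m/2},
\end{equation}
with $C_0$ absolute. The same bound holds pointwise, locally uniformly in the
first argument, since $|\kappa(x,z)|^2\le\kappa(x,x)\kappa(z,\bar z)$.

(b) Suppose first that $\sigma=0$ and $t=(t_1,\dots,t_r)$. Put
$c=\gamma-\sum t_j$ and $b_j=t_j/(1+h_Nt_j)$. Consider the random perturbation
\[
V=c+\sum_{j\le r}b_jg_jg_j^*,
\]
where the $g_j$ are the columns of an $N\times r$ Gaussian matrix $Z$.

This perturbation has parameters $(\gamma,0,t)$ in probability. Its eigenvalue
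$c$, of multiplicity $N-r$, contributes $c+o(1)$ to $\Tr T_N$ and $o(1)$ to
$\Tr T_N^2$. Write its other eigenvalues as $c+\chi_j$. The numbers $N/\chi_j$
are the eigenvalues of $A\diag(h_N+1/t_j)A$, where
$A=(Z^*Z/N)^{-1/2}=1+O(N^{-1/2})$ in probability. By \eqref{hN},
$N/(c+\chi_j)-h_N\to1/t_j$, as required. Theorem~\ref{limit} therefore applies,
conditionally on $V$.

The diagonal entries of $V$ are independent. So the finite-$N$ kernel is
\eqref{ker} with $\Psi_N(\zeta)=e^{-c\zeta}\prod(1-b_j\zeta)$ and the
corresponding density $f_N$. Since $1-h_Nb_j=(1+h_Nt_j)^{-1}>0$, the function
$e^{h_Nu}f_N(u)$ is integrable. We obtain
\[
\Psi_N(h_N+\zeta)=\Psi_N(h_N)\Psi(\zeta),\qquad
\Psi_N(h_N)e^{h_Nu}f_N(u)=f(u).
\]
Also $w_N(x)k_N(x,z)=e^{h_N(z-x)}\omega_N(x)\kappa_N(x,z)$. Conjugate the kernel
by $e^{h_Nx}$ on the first spectrum and by $\Psi_N(h_N)e^{h_Ny}$ on the second.
It becomes \eqref{ker} with $\Psi$, $f$ and $\K=\omega_N\kappa_N$.

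Here $\Psi(\partial)$ is a shift composed with a differential operator of finite
order, and $f$ is bounded with exponential tails. By \eqref{rep}, the part
$|u|>R$ of $\int f(y-u)\omega_N(u)\kappa_N(u,z)\,du$ has modulus at most
\[
\kappa_N(z,\bar z)^{1/2}\Big(\int_{|u|>R}f(y-u)^2\omega_N(u)\,du\Big)^{1/2}.
\]
This tends to zero as $R\to\infty$, uniformly in $N$ and locally uniformly in
$y$ and $z$. So all entries of the kernel converge locally uniformly, apart from
the factor $\omega_N(x)$ in the first row, which converges in $L^1_{\rm loc}$.
By Hadamard's inequality the Fredholm expansions of the Laplace functionals
converge. This proves (b) in the finite case.

In the remaining case, pass to a subsequence on which $h_N$ does not change
sign. Let $t^{(r)}$ consist of the $t_j$ with $j\le r$ and, if $\sigma>0$, of $r$
copies of $\pm\sigma/\sqrt r$ with that sign. The finite case applies to
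$(\gamma,0,t^{(r)})$; denote its functions by $\Psi^{(r)}$ and $f^{(r)}$. The
corresponding limit laws converge to the law with parameters
$(\gamma,\sigma,t)$. To see this, approximate the $r$th law within $1/r$ by a
model of very large size $N_r$, and apply Theorem~\ref{limit} along $N_r$.

The kernels converge as well. By \eqref{elem},
$|\Psi^{(r)}(\zeta)|\le Ce^{C|\zeta|^2}$. So the Taylor coefficients of
$\Psi^{(r)}$ are bounded by $C^{m+1}m^{-m/2}$, and they converge to those of
$\Psi$. By \eqref{der} with small $\varepsilon$,
$\Psi^{(r)}(\partial_y)\kappa(\cdot,y)\to\Psi(\partial_y)\kappa(\cdot,y)$. This
holds both locally uniformly and in $L^2(\omega)$, for $y$ in bounded sets.

For small real $\theta$, the function $e^{\theta u}f^{(r)}(u)$ has Fourier
transform $1/\Psi^{(r)}(\theta+ik)$, and
\[
|\Psi^{(r)}(\theta+ik)|^2\ge C^{-1}\prod_j\big(1+k^2(t_j^{(r)})^2/4\big)
\ge C'^{-1}(1+k^4)
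\]
for large $r$. The last step uses that $\sigma>0$ or $t$ is infinite. Dominated
convergence gives $\sup_ue^{|\theta u|}|f^{(r)}(u)-f(u)|\to0$. Since $\omega$ has
polynomial growth, $f^{(r)}(y-\cdot)\to f(y-\cdot)$ in $L^2(\omega)$, locally
uniformly in $y$. Hence all entries of \eqref{ker} converge, and we conclude as
before.

(c) By Theorem~\ref{limit}, it suffices to bound all moments of the numbers of
levels in a bounded interval $I$, uniformly for large $N$. For $H_0$ this follows
from Hadamard's inequality. For $H_0+V$ we bound $\int_{I^n}R_{0,n}$ using
\eqref{main}.

We first make \eqref{der} uniform in $N$. In the sector
$\im z\ge\max(1,|\re z|)$, Cauchy--Schwarz and \eqref{tail} give, for large $N$,
\[
|\E s_N(z)-\E s_N(i)|\le C|z|\Big(\E\sum_a\frac1{\lambda_a^2+|z|^2}\Big)^{1/2}
\le\varepsilon|z|+C_\varepsilon .
\]
Integrate \eqref{mean} from $i$, and use monotonicity in $|\im z|$ outside the
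sector. Since $h_N$ is bounded, for every $\varepsilon>0$ we get
$k_N(z,\bar z)\le C_\varepsilon e^{\varepsilon|z|^2}$ for all $z$ and all large
$N$. So \eqref{der} holds for $k_N$ in $L^2(w_N)$, uniformly for large $N$.

Next, set to zero the eigenvalues of $V$ for which $|t_j^{(N)}|>\delta$. There
are at most $L^2/\delta^2$ of them, so by interlacing the number of levels in $I$
changes by a bounded amount. The remaining eigenvalues of $V/N$ are
$b_j=t_j^{(N)}/(1+h_Nt_j^{(N)})$. For small $\delta$ they satisfy
$|b_j|\le2\delta$, and $\|b\|_*$ is bounded.

It follows that $\|B'/N\|_*$ is bounded. As in Step 2 of Lemma~\ref{key},
$|e_m(B'/N)|\le C^mm^{-m/2}$. Now use the dual Jacobi--Trudi identity
$S_\varrho=\det[e_{\varrho'_i-i+j}]_{i,j\le n}$, together with
\[
(N-n)_\varrho\ge\big((N-n)/e\big)^{|\varrho|},\qquad
\sum_{|\varrho|=m}S_{\varrho'}(1,\dots,1)\le n^m .
\]
They show that the coefficients of degree $m$ in \eqref{PsiB} have total
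absolute value at most $C^{m+1}m^{-m/2}$.

We also have $\int_{I-\xi}w_N\le Ce^{2C_1|\xi|}$, with $C_1$ independent of
$\delta$. Expand the determinant in \eqref{main} and apply Cauchy--Schwarz in
each $y_i$. This gives
\[
\int_{I^n}R_{0,n}\le C_\varepsilon\sum_{m\ge0}C^m(C_0\varepsilon)^{m/2}\;
\E e^{nC_1|\xi_1|}.
\]
The variable $\sum b_j|g_j|^2$, with scalar complex Gaussians $g_j$, is
distributed as $\xi_1$ times an independent factor of mean one. By Jensen's
inequality, $\E e^{\theta\xi_1}\le\prod_j(1-\theta b_j)^{-1}$, which is bounded
for $|\theta|\le1/(4\delta)$. Choose first $\delta\le1/(4nC_1)$, and then
$\varepsilon$ so small that the series converges. This proves (c).
\end{proof}

To summarise, the connection between parametric statistics and the two-point
kernel does not depend on the perturbation being Gaussian. At finite $N$ it is
given by \eqref{main} for every $V$. Under (S) and (P), a perturbation of any
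rank enters the thermodynamic limit only through its parameters
$(\gamma,\sigma,t)$, in each Dyson class. Several questions are not settled here.
We have not treated unbounded reactance matrices, or perturbations that change
the symmetry class. At $\beta=1,4$, and at the soft edge, we have proved
convergence in law but not convergence of moments. At $\beta=1,4$, and at the
soft edge with some $t_j<0$, the limit is identified by \eqref{Q}, but we have
not computed its correlation functions.

\end{document}
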